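# Adaptive Monte Carlo with an Updated Drift: Sharp Limits for the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arouna's central limit theorem for adaptive importance sampling requires each Gaussian sample to be shifted by a drift computed from earlier samples only. We study the estimator obtained when the Robbins–Monro drift has already been updated with the sample it shifts. The gains $\gamma_n$ are square summable and nonincreasing, with $n\gamma_n$ nondecreasing. The payoffs have a moment of order greater than four, and are smooth and nondegenerate on one arbitrarily small ball. We prove that the central limit theorem holds for all such payoffs if and only if $\gamma_n=O(1/n)$. It holds for all such payoffs that are Hölder of order $a<1/2$, with exponential growth, if and only if $n\gamma_n^{1+2a}\to0$. When $n\gamma_n^{1+2a}\to\infty$, an explicit compactly supported payoff has an error of exact order $\gamma_n^{1/2+a}$, and the coverage of the usual confidence interval tends to zero.

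KEY WORDS: Monte Carlo methods, importance sampling, Robbins–Monro algorithm, reversed martingales, Fisher information, lacunary series.

## 1 Introduction

Many option prices have the form $V=\mathbb E[\varphi(Z)]$ with $Z$ a standard Gaussian vector. For every drift $\theta$, the variable
$$g(\theta,Z)=\varphi(Z+\theta)\,e^{-\theta\cdot Z-|\theta|^2/2}$$
has mean $V$, and a good drift reduces its variance. Arouna [1] learns the best drift by a Robbins–Monro sequence $(\theta_k)$ driven by the Monte Carlo samples $Z_k$ themselves. Each iteration updates the drift and adds a term to the average. The two possible orders of these operations give
$$S_n=\frac1n\sum_{k=1}^n g(\theta_{k-1},Z_k)\qquad\text{and}\qquad \hat S_n=\frac1n\sum_{k=1}^n g(\theta_k,Z_k).$$
Theorem 2 of [1] shows that $S_n$ is asymptotically normal with the optimal variance. The formula that summarizes the method in Section 5.1 of [1] has the indices of $\hat S_n$. This may be a misprint, like the exponent in that formula, but it raises a natural question. Since $\theta_k-\theta_{k-1}\to0$, can the theorem be extended to $\hat S_n$?

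The later martingale results of Lapeyre and Lelong [8], Lemaire and Pagès [10] and Delyon and Portier [5] all use a predictable parameter. The closest work without predictability is that of Jourdain and Lelong [7], who apply one final drift to all the samples. Their central limit theorem covers $C^1$ payoffs and Hölder payoffs of a sufficiently large order, always above $1/2$. For a one-dimensional drift it also allows monotone terms. For $\hat S_n$, a termwise comparison with $S_n$ likewise needs a Hölder order above $1/2$. We know of no earlier lower bound for $\hat S_n$, and no limit theorem for it with rougher payoffs.

Under the moment, nondegeneracy and gain hypotheses (A), (B), (C) below, we determine when the extension holds. With gains $O(1/n)$, the payoff may be merely measurable outside one small ball. With any slower gain, the theorem fails for some continuous payoff. With $\gamma_n=\alpha n^{-\beta}$ and $1/2<\beta<1$, the critical Hölder order is $(1-\beta)/(2\beta)$.

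The proofs adapt several known ideas.

- Time reversal was used by Föllmer, Protter and Shiryaev [6] to treat rough integrands evaluated at the right endpoint.
- Bounding a bias by the information that an output carries about a sample goes back to Russo and Zou [12]; see also [3]. Neu et al. [11] apply this to stochastic gradients by adding a virtual noise. We use the noise of the algorithm itself, through Stam's projection of scores [13] and a local integration by parts in the spirit of [2].
- The counterexamples use a resonance between lacunary series, as in Young [15].

Section 2 contains two lemmas. Section 3 states the main theorem and proves its positive parts. Section 4 constructs the counterexamples, and Section 5 gives some practical consequences.

## 2 Reversed martingales and scores

The first lemma replaces the martingale property of $S_n$.

**Lemma 1.** *Let $\vartheta_N,Z_{N+1},Z_{N+2},\dots$ be independent, and let $\vartheta_k$ be a Borel function of $(\vartheta_{k-1},Z_k)$ for each $k>N$. If the variables $F_k=F_k(\vartheta_k,Z_k)$ are square integrable, then*
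$$\mathbb E\Big|\sum_{N<k\le n}F_k\Big|\le\Big(\sum_{N<k\le n}\mathbb EF_k^2\Big)^{1/2}+\sum_{N<k\le n}\mathbb E\big|\mathbb E[F_k\mid\vartheta_k]\big|.$$

*Proof.* The variable $D_k=F_k-\mathbb E[F_k\mid\vartheta_k]$ has conditional mean zero given $(\vartheta_k,Z_{k+1},Z_{k+2},\dots)$. Every $D_l$ with $l>k$ is a function of these variables. Hence the $D_k$ are orthogonal, and $\mathbb ED_k^2\le\mathbb EF_k^2$. ∎

A random vector $\vartheta$ has *score* $s=s(\vartheta)\in L^1$ if $\mathbb E\nabla u(\vartheta)=-\mathbb E[u(\vartheta)s]$ for all $u\in C^1_c$. It then has a density $p$ with weak gradient $sp$. If $s\in L^r$, then $p^{1/r}\in W^{1,r}$, with gradient $p^{1/r}s/r$.

**Lemma 2.** *Let $\vartheta$ have a score $s\in L^r$, $r\ge2$. Let $T_0,T_1$ be $C^2$ maps of $\mathbb R^d$ with $\|DT_i-I\|\le1/2$, $\|D^2T_i\|\le K$ and $\|T_1-T_0\|_{C^1}\le\varepsilon$. Then the densities $p_i$ of $T_i(\vartheta)$ satisfy*
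$$\|p_1^{1/r}-p_0^{1/r}\|_{r}\le C(d,r,K)\,\varepsilon\,(1+\|s\|_r).$$

*Proof.* Each $T_t=(1-t)T_0+tT_1$ is a diffeomorphism. For a function $u$, put $u_t=\big(u\,(\det DT_t)^{-1/r}\big)\circ T_t^{-1}$. If $u\in C_c^\infty$, then
$$(\partial_tu_t)\circ T_t=\Big(\partial_t-\big((DT_t)^{-1}(T_1-T_0)\big)\cdot\nabla\Big)\big(u\,(\det DT_t)^{-1/r}\big),$$
which is bounded by $C\varepsilon(|u|+|\nabla u|)$. Thus $\|u_1-u_0\|_r\le C\varepsilon\|u\|_{W^{1,r}}$. By density this also holds for $u=p^{1/r}$, for which $u_i=p_i^{1/r}$. ∎

## 3 The framework

Let $d\ge1$, and let $Z,Z_1,Z_2,\dots$ be independent $\mathcal N(0,I_d)$ vectors with density $f$. For a Borel payoff $\varphi$, put $\Phi=\varphi f$, so that $g(\theta,z)f(z)=\Phi(z+\theta)$. Define
$$H(\theta)=\mathbb E g^2(\theta,Z),\qquad h(\theta,z)=(z-\theta)\varphi^2(z)e^{-\theta\cdot z+|\theta|^2/2}.$$
The first hypothesis is the moment condition of [1].

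**(A)** $0<\mathbb E|\varphi(Z)|^{4\delta}<\infty$ for some $\delta>1$.

Under (A), $H$ is smooth, $\mathbb Eh(\theta,Z)=-\nabla H(\theta)$, and $\nabla^2H\ge\lambda I$ with $\lambda=(\mathbb E|\varphi(Z)|)^2>0$ (see [8, Proposition 4.1]). Let $\theta^*$ be the minimizer of $H$, and let $\sigma^2=H(\theta^*)-V^2$.

The drift follows the algorithm of [1]. Fix $\theta_0$, two restart points $x^1,x^2$, and radii $U_j\uparrow\infty$. If $j$ restarts have occurred before step $k$, then
$$\theta_k=\theta_{k-1}+\gamma_kh(\theta_{k-1},Z_k),\tag{1}$$
provided this vector has norm at most $U_j$. Otherwise a restart occurs, and $\theta_k$ is $x^1$ or $x^2$ according to the parity of $j$. The other two hypotheses are:

**(B)** $\varphi$ is $C^2$ on some open ball, and $D_zh(\theta^*,z_0)$ is invertible at some point $z_0$ of that ball.

**(C)** $(\gamma_n)$ is positive and nonincreasing, $(n\gamma_n)$ is nondecreasing, and $\sum\gamma_n^2<\infty$.

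**Remark 3.1.** Write $h(\theta^*,z)=(z-\theta^*)w(z)$. Then $\det D_zh=w^{d-1}\big(w+(z-\theta^*)\cdot\nabla w\big)$. On a ball where $\varphi$ is $C^2$ and does not vanish, this determinant is identically zero only if $t\,w(\theta^*+tu)$ is locally constant in $t$ along every ray.

In particular, (B) holds if $\varphi$ agrees on some ball with a nonzero real-analytic function on $\mathbb R^d$, since analytic continuation to $t=0$ would force the constant to vanish. This covers the usual basket, Asian, digital and discretely monitored barrier payoffs in the Black–Scholes model.

**Remark 3.2.** Hypothesis (C) allows $\gamma_n=\alpha(n+n_0)^{-\beta}$ with $n_0\ge0$ and $1/2<\beta\le1$. It implies $\sum\gamma_n=\infty$ and $n\gamma_n^2\to0$. Moreover, for $k\le n$ and $0<q<1$,
$$\gamma_n\le\gamma_k\le\frac nk\gamma_n,\qquad \sum_{k\le n}\gamma_k^q\le C_q\,n\gamma_n^q,\qquad\sum_{k\le n}\gamma_k=o(\sqrt n).\tag{2}$$

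Let $\mathcal C_a$ be the class of payoffs for which, for some $C$,
$$|\varphi(x)-\varphi(x')|\le Ce^{C|x|}|x-x'|^a\qquad\text{whenever }|x-x'|\le1.$$
Put $\hat\sigma_n^2=\frac1n\sum_{k\le n} g^2(\theta_k,Z_k)-\hat S_n^2$. The property under study is
$$\sqrt n\,(\hat S_n-V)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma^2).\tag{CLT}$$

**Theorem 1.** *Assume (C), and let $0<a<1/2$.*

1. *If $(n\gamma_n)$ is bounded, then (CLT) holds for every payoff satisfying (A) and (B).*
2. *If $n\gamma_n\to\infty$, then every $\varphi\in\mathcal C_a$ satisfying (A) and (B) has*
$$\hat S_n-V=O_{\mathbb P}\big(n^{-1/2}+\gamma_n^{1/2+a}\big).$$
*If moreover $n\gamma_n^{1+2a}\to0$, then (CLT) holds.*
3. *There is a nonnegative, compactly supported $\varphi\in\mathcal C_a$ satisfying (A) and (B) for which (CLT) fails whenever $n\gamma_n^{1+2a}\not\to0$. If $n\gamma_n^{1+2a}\to\infty$, then*
$$\mathbb P\big(\hat S_n-V\ge c\,\gamma_n^{1/2+a}\big)\to1 .$$
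*Neither $\varphi$ nor the constant $c>0$ depends on the gains.*
4. *If $n\gamma_n\to\infty$, there is a nonnegative, compactly supported, continuous $\varphi$ satisfying (A) and (B) such that $\sqrt n(\hat S_n-V)\to+\infty$ in probability along a subsequence.*

*In all four cases, $\hat\sigma_n^2\to\sigma^2$ in probability.*

We prove parts 1 and 2 here, and parts 3 and 4 in Section 4.

**Proof of parts 1 and 2.** The main point is that the last sample has little influence on the law of the updated drift.

*Stage 1. Convergence of the drift.* We recall the classical argument (see [4, 9]). For an integer $R$, and with $h_k=h(\theta_{k-1},Z_k)$, let
$$e_k^R=\mathbf 1_{\{|\theta_{k-1}-\theta^*|^2\le R\}}\Big(2\gamma_k(\theta_{k-1}-\theta^*)\cdot\big(h_k+\nabla H(\theta_{k-1})\big)+\gamma_k^2|h_k|^2\Big).$$
By (A) and (C), $\sum_ke^R_k$ converges almost surely. When the indicator equals one, the squared distance from the right side of (1) to $\theta^*$ is at most
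$$(1-2\lambda\gamma_k)|\theta_{k-1}-\theta^*|^2+e_k^R.$$

Take $R\ge1+\max_i|x^i-\theta^*|^2$, and suppose there are infinitely many restarts. Choose one so late that the radius exceeds $|\theta^*|+\sqrt R$ and all subsequent partial sums of $e_k^R$ are at most $1$. By induction the squared distance stays at most $R$ and no further restart occurs, a contradiction.

Thus the restarts stop and $(\theta_k)$ is bounded. The same inequality with $R$ large shows that $|\theta_k-\theta^*|$ converges and that $\sum\gamma_k|\theta_{k-1}-\theta^*|^2<\infty$. Hence $\theta_k\to\theta^*$ almost surely.

*Stage 2. An auxiliary chain.* Choose $\varepsilon_0\in(0,1/4]$ and an open ball $O\ni z_0$, with closure inside the ball of (B), such that $D_zh(\theta,z)$ is invertible for $|\theta-\theta^*|\le2\varepsilon_0$ and $z\in\overline O$. Let $\omega:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $|\theta-\theta^*|\le\varepsilon_0$ and to $0$ for $|\theta-\theta^*|\ge2\varepsilon_0$. Put $\pi(\theta)=\theta^*+\omega(\theta)(\theta-\theta^*)$.

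For a large $C_0\ge1$, the function $L(z)=C_0(1+\varphi^2(z))e^{C_0|z|}$ bounds $h(\pi(\theta),z)$ and its first two derivatives in $\theta$. Fix $r\in(2,2\delta)$. Hölder's inequality gives $\mathbb EL^r(Z)<\infty$. Define
$$c_k(z)=\min\Big(1,\frac1{4\gamma_kL(z)}\Big),\qquad T_{k,z}(\theta)=\theta+\gamma_k\big[c_k(z)h(\pi(\theta),z)-(\theta-\pi(\theta))\big].$$
There is $N_0$ such that, for $k\ge N_0$, we have $\gamma_k\le1/4$, $c_k=1$ on $O$, and
$$\|DT_{k,z}-I\|\le\tfrac12,\qquad \|DT_{k,z}-I\|+\|D^2T_{k,z}\|\le C\min(1,\gamma_kL(z)).$$

For $N\ge N_0$, let $\vartheta_N$ be standard Gaussian and independent of the $Z_k$. Set
$$\vartheta_k=T_{k,Z_k}(\vartheta_{k-1})\quad(k>N),\qquad y_k=\vartheta_k-\theta^*.$$
Sums along this chain start at $k=N+1$. Constants $C$ may depend on $\varphi$, the gains and $N$, but not on $k$ or $n$.

We shall use the following **transfer principle**. Let $G$ be a real Borel function, let $b_n$ be real numbers, and let $u_n\to\infty$. Suppose that, along a given sequence of integers $n$,
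$$\mathbb P\Big(\sum_{k\le n}G(\vartheta_k,Z_k)>b_n+\varepsilon u_n\Big)\to0\qquad\text{for all }N\ge N_0\text{ and }\varepsilon>0.$$
Then the same holds with $\theta_k$ in place of $\vartheta_k$.

To prove this, note that almost surely $\gamma_kL(Z_k)\to0$, and $Z_k\in O$ infinitely often. By stage 1, the events
$$E_N=\{Z_N\in O,\ \theta_k=T_{k,Z_k}(\theta_{k-1})\text{ for all }k\ge N\}$$
cover a set of probability one. The map $z\mapsto T_{N,z}(\theta)$ is a local diffeomorphism on $O$. Therefore the law of $(\theta_N,Z_{N+1},\dots)$ restricted to $E_N$ is absolutely continuous with respect to the law of $(\vartheta_N,Z_{N+1},\dots)$. Probabilities that tend to zero under the second law also do so under the first. The first $N$ terms of the sum are $o(u_n)$, and the principle follows.

*Stage 3. Two estimates for the chain.* The first is
$$\mathbb E|y_k|^2\to0,\qquad\text{and}\qquad\mathbb E|y_k|^2\le C\gamma_k\ \text{ if }n\gamma_n\to\infty.\tag{3}$$
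With $y=\theta-\theta^*$ and $\lambda_1=\min(\lambda,1)$, we have $y\cdot\big(\nabla H(\pi(\theta))+\theta-\pi(\theta)\big)\ge\lambda_1|y|^2$. Also $1-c_k\le4\gamma_kL$. So for large $k$,
$$\mathbb E|y_k|^2\le(1-\lambda_1\gamma_k)\mathbb E|y_{k-1}|^2+C\gamma_k^2 .$$
This gives the first claim. If $n\gamma_n\to\infty$, then $\gamma_{k-1}/\gamma_k=1+o(\gamma_k)$ by (2), and the second claim follows by induction.

The second estimate is that $\vartheta_k$ has a score $s_k$ with
$$I_k:=\mathbb E|s_k|^r\le C\gamma_k^{-r/2}.\tag{4}$$
We start from $s_N=-\vartheta_N$ and argue by induction. Write $s=s_{k-1}$, $\gamma=\gamma_k$, $M=DT_{k,Z_k}$, and let $u\in C_c^1$. We have $(\nabla u)\circ T_{k,Z_k}=M^{-\top}\nabla(u\circ T_{k,Z_k})$. Integration by parts in $\vartheta_{k-1}$ gives
$$\mathbb E[\nabla u(\vartheta_k)\mid Z_k]=-\mathbb E[u(\vartheta_k)(s+R)\mid Z_k],$$
where $R_i=((M^{-\top}-I)s)_i+\sum_l\partial_l(M^{-1})_{li}$. Thus $|R|\le C\min(1,\gamma L(Z_k))(1+|s|)$.

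We can also integrate by parts in $Z_k$. Take $\rho\in C_c^\infty(O)$ with $\rho\ge0$ and $\mathbb E\rho(Z)=1$. On $O$ we have $D_zT_{k,z}(\theta)=\gamma K$, with $K=D_zh(\pi(\theta),z)$. Hence
$$\gamma\,\mathbb E[\rho(Z_k)\nabla u(\vartheta_k)]=-\mathbb E[u(\vartheta_k)\xi],\qquad \xi_i=\frac1f\sum_l\partial_{z_l}\big(f\rho\,(K^{-1})_{li}\big),$$
where $\xi$ is evaluated at $(\vartheta_{k-1},Z_k)$. It is bounded uniformly in $k$, and $\mathbb E[\xi\mid\vartheta_{k-1}]=0$.

For a constant $b>0$, split $1=(1-b\gamma\rho)+b\gamma\rho$ and use one identity for each part. This gives
$$s_k=\mathbb E[s+\eta\mid\vartheta_k],\qquad\eta=-b\gamma\rho s+b\xi+(1-b\gamma\rho)R,$$
so $I_k$ is finite. Now use
$$|s+\eta|^r\le|s|^r+r|s|^{r-2}s\cdot\eta+C\big(|s|^{r-2}|\eta|^2+|\eta|^r\big)$$
and $|\eta|\le C_b(1+\gamma L(Z_k)|s|)$. Once $b\gamma\sup\rho\le1$, Jensen's inequality and the independence of $Z_k$ and $s$ give
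$$I_k\le(1-rb\gamma)I_{k-1}+C\gamma(1+I_{k-1})+C_b\big(1+I_{k-1}^{1-2/r}+\gamma^2I_{k-1}\big),$$
where $C$ does not depend on $b$. Fix $b$ large and apply Young's inequality to the term $I_{k-1}^{1-2/r}$. For large $k$ we get $I_k\le(1-\gamma_k)I_{k-1}+C\gamma_k^{1-r/2}$. Since $(\gamma_k)$ is nonincreasing, (4) follows.

Let $p_{k,z}$ be the density of $T_{k,z}(\vartheta_{k-1})$. Lemma 2 and (4) give, for $q\in\{2,r\}$,
$$\|p_{k,z}^{1/q}-p_{k,z'}^{1/q}\|_q\le C\sqrt{\gamma_k}\,\big\|c_k(z)h(\pi(\cdot),z)-c_k(z')h(\pi(\cdot),z')\big\|_{C^1}.\tag{5}$$
The pair $(\vartheta_k,Z_k)$ has density $P_k(\theta,z)=p_{k,z}(\theta)f(z)$. We compare it with the product density $Q_k(\theta,z)=p_{k,z_0}(\theta)f(z)$. By (5),
$$\|P_k^{1/q}-Q_k^{1/q}\|_q\le C\sqrt{\gamma_k},\qquad q\in\{2,r\}.\tag{6}$$
Factoring $P_k-Q_k$ as a difference of squares and using the Cauchy–Schwarz inequality, we obtain for bounded $F$
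$$\mathbb E\big|\mathbb E[F(\vartheta_k,Z_k)\mid\vartheta_k]\big|\le\int\Big|\int FQ_k\,dz\Big|\,d\theta+C\sqrt{\gamma_k}\big(\|F\|_{L^2(P_k)}+\|F\|_{L^2(Q_k)}\big).\tag{7}$$
Finally, the definition of $T_{k,z}$ gives
$$\int|\theta-\theta^*|^2p_{k,z}(\theta)\,d\theta\le2\mathbb E|y_{k-1}|^2+2\gamma_k^2L^2(z).\tag{8}$$

*Stage 4. Proof of part 1.* For an integrable function $\Psi$, define
$$\psi[\Psi](\theta,z)=\frac{\Psi(z+\theta)-\Psi(z+\theta^*)}{f(z)}\,\mathbf 1_{\{|\theta-\theta^*|\le1/2\}}.$$
For each fixed $\theta$ it has mean zero under $f$. Put $\psi=\psi[\Phi]$ and $S_n^*=\frac1n\sum_{k\le n}g(\theta^*,Z_k)$. By stage 1, almost surely,
$$g(\theta_k,Z_k)-g(\theta^*,Z_k)=\psi(\theta_k,Z_k)\quad\text{for all large }k.\tag{9}$$
The classical central limit theorem applies to $S^*_n$. By transfer, it is therefore enough to prove that
$$n^{-1/2}\sum_{k\le n}\psi(\vartheta_k,Z_k)\to0,\qquad n^{-1}\sum_{k\le n}\psi^2(\vartheta_k,Z_k)\to0\tag{10}$$
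in probability. The first limit gives (CLT). The second gives $\hat\sigma_n^2\to\sigma^2$, by Minkowski's inequality and the law of large numbers.

By (A), $\sup_\theta\mathbb E\psi^4(\theta,Z)<\infty$. Also $\mathbb E\psi^2(\theta,Z)\to0$ as $\theta\to\theta^*$. This is clear for continuous, compactly supported payoffs. The general case follows by approximation, since $\|g(\theta,Z)\|_2\le C\|\varphi(Z)\|_4$ locally uniformly in $\theta$.

Let $F_k=\psi\mathbf 1_{\{|\psi|\le k^{1/3}\}}$. By (6) with $q=r$, and since $\gamma_k\le C/k$,
$$P_k(F_k\ne\psi)\le C\big(Q_k(F_k\neq\psi)+\gamma_k^{r/2}\big)\le C\big(k^{-4/3}+k^{-r/2}\big).$$
This is summable, so we may replace $\psi$ by $F_k$ in (10).

By (3) and (8), $\|F_k\|_{L^2(Q_k)}\to0$. Then (6) gives
$$\|F_k\|_{L^2(P_k)}\le\|F_k\|_{L^2(Q_k)}+Ck^{1/3}\sqrt{\gamma_k}\to0,$$
which proves the second limit in (10). Since $\psi$ is centred, the fourth moment bound shows that the first term on the right of (7) is at most $C/k$ for $F=F_k$. The whole right side of (7) is thus $o(k^{-1/2})$, and Lemma 1 proves the first limit.

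*Stage 5. Proof of part 2.* Now $n\gamma_n\to\infty$ and $\varphi\in\mathcal C_a$. We write $\bar f$ for any function of the form $Cf(x)e^{C|x|}$. Let $0<\tau\le1$, and suppose that
$$|\Psi(x)|\le\tau^a\bar f(x),\qquad|\Psi(x)-\Psi(x')|\le|x-x'|^a\bar f(x)\quad(|x-x'|\le1).\tag{11}$$
We claim that
$$\mathbb E\big|\mathbb E\big[\psi[\Psi](\vartheta_k,Z_k)\mid\vartheta_k\big]\big|\le C\gamma_k^{(1+a)/2}\min(\tau,\sqrt{\gamma_k})^a,\tag{12}$$
where $C$ depends on $\Psi$ and $\tau$ only through the constant in $\bar f$.

Write $y=\theta-\theta^*$ and $\Psi^*=\Psi(\cdot+\theta^*)$. The left side of (12) equals
$$\int_{|y|\le1/2}\Big|\int\big(\Psi^*(z+y)-\Psi^*(z)\big)p_{k,z}(\theta)\,dz\Big|\,d\theta.\tag{13}$$
Let $K_0$ be a smooth probability density supported in the unit ball. Put $K_j=2^{jd}K_0(2^j\cdot)$ for $j\ge0$, and $K_{-1}=0$. Telescoping $(I-K_j*)^2\Psi^*$ gives
$$\Psi^*=\sum_{j\ge0}G_j*\Psi_j,\qquad G_j=K_j-K_{j-1},\qquad\Psi_j=2\Psi^*-(K_j+K_{j-1})*\Psi^*.$$
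By (11), $|\Psi_j|\le\min(2^{-j},\tau)^a\bar f$. We write the $j$-th term of $\Psi^*(\cdot+y)-\Psi^*$ as
$$\big(G_j(\cdot+y)-G_j\big)*\Psi_j\quad\text{if }2^j|y|\le1,\qquad G_j*\big(\Psi_j(\cdot+y)-\Psi_j\big)\quad\text{otherwise}.$$
The second case requires $j\ge1$. So in both cases the kernel has integral zero and is supported in $\{|x|\le3\cdot2^{-j}\}$. It is bounded by $C2^{jd}\min(1,2^j|y|)$.

Move the convolution onto $z\mapsto p_{k,z}(\theta)$. The $j$-th term then contributes to the inner integral of (13) at most
$$\min(2^{-j},\tau)^a\min(1,2^j|y|)\,2^{jd}\int_{|x|\le3\cdot2^{-j}}\int\bar f(z)\,|p_{k,z+x}(\theta)-p_{k,z}(\theta)|\,dz\,dx.$$
These operations are valid for almost every $\theta$, because $\iint\bar f(z)p_{k,z}(\theta)\,dz\,d\theta<\infty$.

The function $c_k$ is a $1$-Lipschitz function of $L$. Since $\varphi\in\mathcal C_a$, the $C^1$ norm in (5) is at most $Ce^{C|z|}|x|^a$ when $z'=z+x$ and $|x|\le3$. The Cauchy–Schwarz inequality, with (3), (5) and (8), now gives for $|x|\le 3\cdot 2^{-j}$
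$$\int\min(1,2^j|y|)\,|p_{k,z+x}-p_{k,z}|\,d\theta\le Ce^{C|z|}\sqrt{\gamma_k}\;2^{-ja}\min(1,2^j\sqrt{\gamma_k}).$$
Hence (13) is at most
$$C\sqrt{\gamma_k}\sum_{j\ge0}\min(2^{-j},\tau)^a\,2^{-ja}\min(1,2^j\sqrt{\gamma_k}).$$
For $0<q<1$ we have $\sum_j2^{-jq}\min(1,2^j\sqrt\gamma)\le C\gamma^{q/2}$. Taking $q=a$ and $q=2a$ proves (12).

The function $\Phi$ satisfies (11) with $\tau=1$. Moreover $|\psi(\theta,z)|\le Ce^{C|z|}|\theta-\theta^*|^a$, so $\mathbb E\psi^2(\vartheta_k,Z_k)\to0$ by (3) and Hölder's inequality. Lemma 1, (12) and (2) give
$$\mathbb E\Big|\sum_{k\le n}\psi(\vartheta_k,Z_k)\Big|\le o(\sqrt n)+Cn\gamma_n^{1/2+a}.$$
Apply the transfer principle with $u_n=\ell_n(\sqrt n+n\gamma_n^{1/2+a})$, for an arbitrary sequence $\ell_n\to\infty$. This gives the $O_{\mathbb P}$ bound. The second limit in (10) always holds here, and the first holds if $n\gamma_n^{1+2a}\to0$. ∎

## 4 Counterexamples

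The idea is to put an oscillation of frequency $2^j$ and amplitude $a_j$ in two places. One copy affects the update of the drift, and the other is read by the shifted sample. Their resonance creates a bias of order $\gamma_ka_j^22^j$, up to the frequency $\gamma_k^{-1/2}$ at which the fluctuations of the drift average it out.

Throughout this section $n\gamma_n\to\infty$. By (C), this holds under the hypotheses of both parts 3 and 4.

### 4.1 A family of payoffs

Let $e_1$ be the first basis vector, and let $D$ be the open ball with centre $e_1$ and radius $1/2$. Choose $\chi,\zeta\in C_c^\infty(D)$, with values in $[0,1]$ and radial about $e_1$. We require that $\chi=1$ on $B(e_1,1/4)$, and that $\zeta$ is nonzero and supported in $B(e_1,1/8)$.

Given numbers $a_j\ge0$ with $\sum_{j\ge0}a_j\le1/2$, and $A>0$, define for $z\in D$
$$\varphi(z)=\chi(z)\Big(1+\zeta(z)\sum_ja_j\cos(2^jz_1)\Big)^{1/2},$$
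$$\Phi(z+2e_1)=A\Big(\chi(z)-\zeta(z)\sum_ja_j\sin(2^jz_1)\Big).$$
Since $\Phi=\varphi f$, this defines $\varphi$ on $D\cup(D+2e_1)$. Set $\varphi=0$ elsewhere. The payoff is continuous, nonnegative and compactly supported, so (A) holds.

The first coordinate of $\mathbb Eh(2e_1,Z)$ receives a negative contribution from $D$, and a positive contribution proportional to $A^2$ from $D+2e_1$. Choose $A$ so that they cancel. The other coordinates vanish by symmetry. Therefore $\theta^*=2e_1$.

Near the segment $\{te_1:1/2\le t\le3/4\}$ we have $\varphi=\chi$. In the notation of Remark 3.1, $(t-2)w(te_1)$ vanishes at $t=1/2$ but not at $t=3/4$. At some intermediate point both this function and its derivative are nonzero, which proves (B).

The function $g(\theta^*,\cdot)$ is continuous and nonconstant, so $\sigma>0$. Also $g(\theta,z)\to g(\theta^*,z)$ uniformly in $z$ as $\theta\to\theta^*$, so $\hat\sigma_n^2\to\sigma^2$ almost surely.

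### 4.2 The low frequencies

Define $\Theta_j(z+\theta^*)=-A\zeta(z)\sin(2^jz_1)$ and $\Phi_J=\Phi-\sum_{j>J}a_j\Theta_j$. Put
$$m(z)=(2-z_1)e^{2-2z_1},\qquad\kappa=\frac A2\int m\zeta^2>0,\qquad X_k=\frac{e_1\cdot y_{k-1}}{\sqrt{\gamma_k}}.$$
Let $(\mathcal F_k)$ be the filtration of the auxiliary chain. For large $k$ we have $c_k=1$ on the support of $\varphi$, so the factor $c_k$ plays no role.

**Lemma 3.** *Fix $\Lambda\ge1$. Uniformly over the integers $J\ge0$ with $2^J\sqrt{\gamma_k}\le\Lambda$,*
$$\psi[\Phi_J](\vartheta_k,Z_k)=\kappa\gamma_k\sum_{j\le J}a_j^22^j\cos\big(2^j\sqrt{\gamma_k}X_k\big)+d_k+r_k,$$
*where $d_k$ is a martingale difference, $\mathbb Ed_k^2\to0$, and $\mathbb E|r_k|\le C_\Lambda\gamma_k$.*

*Proof.* Let $d_k$ be the left side minus its conditional mean given $\mathcal F_{k-1}$. The $\Phi_J$ are uniformly bounded and equicontinuous, with a common compact support. So $\mathbb Ed_k^2\to0$ by (3).

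It remains to compute the conditional mean. The event $\{|y_{k-1}|>\varepsilon_0\}$ has probability $O(\gamma_k)$ and can be absorbed in $r_k$. Off this event, write $\theta=\vartheta_{k-1}$, $y=y_{k-1}$ and $\gamma=\gamma_k$. For large $k$ the indicator in $\psi[\Psi]$ equals one. By translation invariance of Lebesgue measure, the conditional mean of $\psi[\Psi]$ is
$$\int\big[\Psi(z+\theta+\gamma h(\theta,z))-\Psi(z+\theta)\big]dz.\tag{14}$$
We apply this to each term of $\Phi_J=\Phi\mathbf 1_D+A\chi(\cdot-\theta^*)+\sum_{j\le J}a_j\Theta_j$.

For $\Psi=\Phi\mathbf 1_D$, (14) is zero. Indeed, $h(\theta,z)\ne0$ implies $z_1>1/2$, and then both arguments lie outside $D$. For $\Psi=A\chi(\cdot-\theta^*)$, (14) is $O(\gamma)$.

For $\Psi=\Theta_j$, Taylor's formula shows that (14) equals
$$-A\gamma2^j\int\zeta(z+y)\,h_1(\theta,z)\cos\big(2^j(z_1+e_1\cdot y)\big)dz+O(\gamma+4^j\gamma^2).$$
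At a cost $O(\gamma2^j|y|)$, we replace $\zeta(z+y)h_1(\theta,z)$ by
$$\zeta(z)h_1(\theta^*,z)=-m(z)\zeta(z)\Big(1+\zeta(z)\sum_la_l\cos(2^lz_1)\Big).$$
Expand the products of cosines. The only term that does not oscillate comes from $l=j$, and it contributes $\kappa\gamma a_j2^j\cos(2^je_1\cdot y)$. Every other term has frequency at least $2^{j-1}$, so its integral is $O(2^{-j})$ by one integration by parts. Since $\sum a_l\le1/2$, the total error for $\Theta_j$ is
$$O\big(\gamma(1+2^j|y|+4^j\gamma)\big).$$
By (3), its expectation is at most $C_\Lambda\gamma$. Multiply by $a_j$ and sum over $j\le J$. ∎

By (2), the terms $d_k+r_k$ contribute $o(\sqrt n)$ in $L^1$ to any sum over a range of indices $k\le n$, even if $J$ depends on $k$.

The next lemma shows that the cosines do not cancel. Let $v=\mathbb Eh_1^2(\theta^*,Z)/\lambda$, which depends only on $\varphi$.

**Lemma 4.** *Let $0<q<1$, and let $\mu_{n,k}$ be deterministic positive measures on $[0,\Lambda]$ with mass at most $C(n/k)^q$. Then the negative part of*
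$$\frac1n\sum_{k\le n}\int\big(\cos(tX_k)-e^{-vt^2}\big)\mu_{n,k}(dt)$$
*tends to zero in $L^1$.*

*Proof.* We use the standard linearization of a stochastic algorithm. For large $l$,
$$y_l=\big(I-\gamma_l\nabla^2H(\theta^*)\big)y_{l-1}+\gamma_lh(\theta^*,Z_l)+\gamma_l\eta_l,$$
where $|\eta_l|\le C|y_{l-1}|$ and $|\mathbb E[\eta_l\mid\mathcal F_{l-1}]|\le C|y_{l-1}|^2$. The matrix has norm at most $1-\lambda\gamma_l$.

Fix $T>0$, and iterate over the $\lfloor T/\gamma_k\rfloor=o(k)$ steps ending at $l=k-1$. On this range $\gamma_l/\gamma_k\to1$ uniformly, by (2). By (3), the initial value contributes at most $Ce^{-\lambda T}\sqrt{\gamma_k}$ in $L^1$. The conditional means of the $\eta_l$ contribute $O(T\gamma_k)$, and their martingale parts contribute $O(\sqrt T\gamma_k)$. Thus
$$\limsup_k\mathbb E|X_k-X_k'|\le Ce^{-\lambda T},$$
where $X_k'$ collects the terms in $h(\theta^*,Z_l)$.

The variable $X'_k$ is a sum of independent centred terms of size $O(\sqrt{\gamma_k})$. Put $\Sigma=\operatorname{Cov}h(\theta^*,Z)$. Its variance is at most
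$$(1+o(1))\,\|\Sigma\|\,\gamma_k\sum_{i\ge0}(1-\lambda\gamma_k)^{2i}\le(1+o(1))\|\Sigma\|/\lambda .$$
Here $\|\Sigma\|$ may be replaced by $\Sigma_{11}$, because the symmetry of $\varphi$ makes $e_1$ an eigenvector of $\nabla^2H(\theta^*)$. So $\operatorname{var}X'_k\le v+o(1)$, and uniformly for $t\le\Lambda$,
$$\mathbb E\cos(tX'_k)=e^{-t^2\operatorname{var}(X_k')/2}+o(1)\ge e^{-vt^2}-o(1).$$

The indices $k\le\varepsilon n$ contribute at most $C\varepsilon^{1-q}$ to the average. For the other indices the masses are bounded, and replacing $X_k$ by $X_k'$ costs at most $C_\varepsilon\Lambda e^{-\lambda T}+o(1)$ in $L^1$. The resulting average has mean at least $-o(1)$. Its variance tends to zero, because $X'_k$ and $X'_l$ are independent when $|k-l|>T/\gamma_n$, and $T/\gamma_n=o(n)$. Let $n\to\infty$, then $T\to\infty$, then $\varepsilon\to0$. ∎

### 4.3 A Hölder payoff: proof of part 3

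Take $a_j=a_02^{-ja}$ with $a_0=(1-2^{-a})/2$. The elementary bound
$$\sum_{j>J}a_j\min(1,2^j|x|)\le C\min(|x|,2^{-J})^a$$
shows that $\varphi\in\mathcal C_a$. It also shows that $\Phi-\Phi_J$ satisfies (11) with $\tau=2^{-J}$, uniformly in $J\ge0$.

Put $b_n=n\gamma_n^{1/2+a}$ and $u_n=b_n+\sqrt n$. Fix $\Lambda\ge1$, and let $J_k$ be the largest integer with $2^{J_k}\sqrt{\gamma_k}\le\Lambda$. Lemma 1, (12) and (2) control the high frequencies:
$$\mathbb E\Big|\sum_{k\le n}\psi[\Phi-\Phi_{J_k}](\vartheta_k,Z_k)\Big|\le o(\sqrt n)+C\Lambda^{-a}b_n,\tag{15}$$
where $C$ does not depend on $\Lambda$.

For the low frequencies, put $t_{jk}=2^j\sqrt{\gamma_k}$. Lemma 3 gives
$$\sum_{k\le n}\psi[\Phi_{J_k}](\vartheta_k,Z_k)=\kappa a_0^2\sum_{k\le n}\gamma_k^{1/2+a}\sum_{j\le J_k}t_{jk}^{1-2a}\cos(t_{jk}X_k)+o_{\mathbb P}(\sqrt n).$$
Apply Lemma 4 with $q=1/2+a$ and
$$\mu_{n,k}=(\gamma_k/\gamma_n)^{q}\sum_{j\le J_k}t_{jk}^{1-2a}\,\delta_{t_{jk}}.$$
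For each $k$, one of the $t_{jk}$ lies in $(1/2,1]$. The low-frequency sum is therefore at least $3cb_n-o_{\mathbb P}(u_n)$, where $c=\kappa a_0^2e^{-v}/6$ depends only on $\varphi$.

Combine this with (15) and Markov's inequality, and let $\Lambda\to\infty$. By transfer and (9),
$$\mathbb P\big(n(\hat S_n-S_n^*)<3cb_n-\varepsilon u_n\big)\to0\qquad\text{for every }\varepsilon>0.$$

Suppose that $n\gamma_n^{1+2a}\ge\ell^2>0$ along a subsequence. Along it $u_n\le(1+1/\ell)b_n$, so
$$\mathbb P\big(\hat S_n-S_n^*\ge2c\,\gamma_n^{1/2+a}\big)\to1.$$
The central limit theorem for $S^*_n$ then gives $\liminf\mathbb P(\hat S_n>V)>1/2$ along this subsequence. Since $\sigma>0$, (CLT) fails.

If $n\gamma_n^{1+2a}\to\infty$, then $S_n^*-V=o_{\mathbb P}(\gamma_n^{1/2+a})$, and the stated lower bound follows. ∎

### 4.4 A continuous payoff: proof of part 4

We choose the frequencies recursively, starting from $\epsilon_1=1/4$ and $n_0=j_0=0$. Given $\epsilon_i$, let $R_i=\lceil\exp(\epsilon_i^{-4})\rceil$. Choose $k_i>n_{i-1}$ so large that

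- $k_i\gamma_{k_i}\ge R_i$;
- the largest integer $j_i$ with $2^{j_i}\sqrt{\gamma_{k_i}}\le\epsilon_i$ exceeds $j_{i-1}$.

Put $n_i=R_ik_i$ and $\epsilon_{i+1}=\min(\epsilon_i/2,1/n_i)$. Set $a_{j_i}=\epsilon_i$ for $i\ge1$, and let all other $a_j$ be zero.

Define
$$b_i=\kappa\sum_{k_i<k\le n_i}\gamma_k\sum_{j\le j_i}a_j^22^j .$$
Keep only $j=j_i$, and use $\gamma_k\ge k_i\gamma_{k_i}/k$. This gives
$$b_i\ge\frac\kappa2\,\epsilon_i^3(\log R_i-1)\,k_i\sqrt{\gamma_{k_i}}.$$
Since $\epsilon_i^3\log R_i\to\infty$, we have
$$\sqrt{n_i}\le k_i\sqrt{\gamma_{k_i}}=o(b_i).\tag{16}$$

We split $\sum_{k\le n_i}\psi(\vartheta_k,Z_k)$ into three parts.

First consider $k\le k_i$. The function $\psi$ is bounded and centred. By Lemma 1, (7) and (2), these terms have total $L^1$ norm at most $C(\sqrt{k_i}+k_i\sqrt{\gamma_{k_i}})=o(b_i)$.

Next, for $k_i<k\le n_i$, the terms $\psi[\Phi-\Phi_{j_i}]$ add up to $O(1)$, because $\sum_{l>i}\epsilon_l\le2/n_i$.

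Finally, Lemma 3 with $\Lambda=1$ applies to $\psi[\Phi_{j_i}]$ on the same range. There, for $j\le j_i$, (3) gives
$$\mathbb E\big[1-\cos(2^j\sqrt{\gamma_k}X_k)\big]\le C\epsilon_i^2 .$$
These terms therefore add up to $b_i+o(b_i)$ in $L^1$.

By transfer and (9), $n_i(\hat S_{n_i}-S^*_{n_i})/b_i\to1$ in probability. By (16), $\sqrt{n_i}(\hat S_{n_i}-V)\to+\infty$ in probability. This completes the proof of Theorem 1. ∎

## 5 Practical considerations

For the usual power gains, Theorem 1 takes the following form.

**Corollary 1.** *Let $\gamma_n=\alpha n^{-\beta}$ with $\alpha>0$, and consider payoffs satisfying (A) and (B). If $\beta=1$, then (CLT) holds for all of them. If $1/2<\beta<1$ and $0<a\le1$, then (CLT) holds for all those in $\mathcal C_a$ if and only if*
$$a>\frac{1-\beta}{2\beta}.$$

*Proof.* For $a<1/2$, this is the condition $n\gamma_n^{1+2a}\to0$. The threshold is below $1/2$ and the classes $\mathcal C_a$ decrease with $a$, which settles $a\ge1/2$. ∎

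For example, the critical order is $1/4$ when $\beta=2/3$. Below the threshold, parts 2 and 3 show that the payoff of Section 4.3 has an error of exact order $n^{-\beta(1/2+a)}$. The exponent can be arbitrarily close to $1/4$.

The variance estimate gives no warning of this failure, since $\hat\sigma_n^2$ still converges to the optimal variance. For any fixed $z$, the interval $\hat S_n\pm z\hat\sigma_n/\sqrt n$ has its usual width, and its coverage tends to zero.

**Remark 5.1.** For the same payoff, using more of the future restores the theorem. Near $\theta^*$, $g(\theta,z)$ is $a$-Hölder in $\theta$, uniformly in $z$. The class $\{g(\theta,\cdot):|\theta-\theta^*|\le1\}$ therefore has polynomial bracketing numbers and is Donsker [14, Theorem 19.5]. By asymptotic equicontinuity [14, Lemma 19.24], $\frac1n\sum_{k\le n}g(\theta_n,Z_k)$ is asymptotically normal with mean $V$ and variance $\sigma^2/n$. Thus the drifts $\theta_{k-1}$ and $\theta_n$ both give the optimal limit law, while the intermediate drift $\theta_k$ does not.

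## 6 Conclusion

Under (A), (B) and (C), Arouna's central limit theorem extends to the updated drift for all payoffs exactly when $\gamma_n=O(1/n)$. This is the order recommended in [1] for a different reason, the speed of the stochastic algorithm. On $\mathcal C_a$ with $0<a<1/2$, the exact condition is $n\gamma_n^{1+2a}\to0$.

The counterexamples are bounded and compactly supported, so stronger moment assumptions cannot remove these restrictions. We do not know whether (B) can be dropped from the positive statements, and we have not treated gains outside (C).
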